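# How Many False Discoveries Does Progress Take?

Claude

*Autonomous unpublished manuscript*

**Abstract.** An oracle holds $m$ examples and supplies Gradient Descent with $T$ estimates of the gradient of a convex Lipschitz population risk. Call an estimate a false discovery if its error exceeds $\epsilon$. Livni asked how large $m$ must be in order to avoid false discoveries altogether. For $T\approx 1/\epsilon^2$ and learning rate $\epsilon$, he proved a lower bound of $\tilde\Omega(1/\epsilon^{2.5})$ under two assumptions on the oracle.

We determine the whole trade-off between the sample size and the number of false discoveries. For $1/\epsilon^2\lesssim m\lesssim 1/\epsilon^4$, an oracle that keeps the average excess risk at $O(\epsilon)$ must make $\Omega(T/(m\epsilon^2))-1$ false discoveries, and $O(T/(m\epsilon^2))$ are enough. Equivalently, being wrong on at most a $\gamma$ fraction of the steps costs $\Theta(\epsilon^{-2}\min\{1/\gamma,1/\epsilon^2\})$ examples. The lower bound holds for differentiable losses and for oracles that know the entire loss function. It needs neither of the earlier assumptions.

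## 1 Introduction

When a dataset is used to answer a sequence of questions, later questions may depend on earlier answers, and the usual concentration bounds stop applying. Adaptive data analysis [8] studies how much data is needed to keep such answers correct.

First-order optimization is an interaction of this kind. To minimize a convex risk $F(w)=\mathbb E_{x\sim D}f(w,x)$ over the unit ball, Gradient Descent (GD) iterates
$$w_1=0,\qquad w_{t+1}=\Pi(w_t-\eta g_t),\tag{1}$$
where $\Pi$ is the projection onto the ball and $g_t$ is an estimate of $\nabla F(w_t)$ computed from the data. With $\eta=\epsilon$ and $T\approx1/\epsilon^2$, estimates that are $\epsilon$-accurate lead to excess risk $O(\epsilon)$. Stochastic Gradient Descent reaches the same risk from $O(1/\epsilon^2)$ examples, although every one of its estimates may be far from the truth.

Livni [15] asked whether such inaccuracy is necessary at the optimal sample size. He showed that keeping *all* the estimates $\epsilon$-accurate takes $\tilde\Omega(1/\epsilon^{2.5})$ examples, provided that the oracle is post-hoc generalizing and sees the losses only at the visited points. Against an arbitrary analyst in place of GD, he showed that $\Omega(1/\epsilon^3)$ examples are needed even if a small constant fraction of the answers may be wrong.

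For GD, a bound of the first kind guarantees a single wrong answer, and it cannot simply be repeated to give more. A wrong answer lets the oracle move the iterate, possibly to a place where all later questions are easy. In the construction of [15], for example, one wrong answer of constant norm moves GD to a region where the loss is constant. From then on, the answer $0$ is always correct. This leaves open whether false discoveries are a rare exception or a regular part of learning at the optimal rate. We therefore ask:

> *Given $m$ examples, how many of the $T$ gradients supplied to GD must be false?*

**Our contribution.** We show that the answer is $\Theta(T/(m\epsilon^2))$, up to an additive one, for $1/\epsilon^2\lesssim m\lesssim1/\epsilon^4$. For comparison, if the query points are fixed in advance, the empirical gradient is wrong on an expected fraction $\exp(-\Omega(m\epsilon^2))$ of them. Along GD, the best possible fraction decays only as $1/(m\epsilon^2)$. In particular, with $\tilde O(1/\epsilon^2)$ examples, $\tilde\Omega(T)$ of the gradients are false.

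The lower bound applies to every oracle that lets GD make progress, in the sense that the average excess risk of the iterates is $O(\eta)$. It also applies to every oracle whose answers have norm $O(1)$. Once $m\ge 1/(\eta\epsilon^2)$, it applies to every oracle.

This shows how far the two results of [15] can be taken for GD. When no mistakes are allowed, $\tilde\Omega(1/\epsilon^{2.5})$ improves to the tight $\Theta(1/\epsilon^4)$, with no assumption on the oracle. When a constant fraction of mistakes is allowed, $O(1/\epsilon^2)$ examples suffice, so the bound for arbitrary analysts does not extend to GD.

The main task in the lower bound is to build a loss that is hard again *wherever the oracle restarts GD*. On our loss, accurate steps pull the iterate into a small ball. Inside the ball, the iterate performs a non-backtracking walk on a tree, and every descent from the root to a leaf solves a problem that $m$ examples cannot solve. Every convex function has a minimizer, where the walk could stop. So we must also hide from the oracle all the points at which the walk is undecided, even though the oracle can inspect each sampled loss everywhere. One fingerprinting lemma provides both the hard problem and the hiding.

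## 2 Background

### 2.1 Adaptive Data Analysis

The lower bounds of Hardt and Ullman [11] and of Steinke and Ullman [22] use fingerprinting codes [24, 3] to identify sample points from accurate answers, and then make those points useless for later queries. Livni [15] and Lyu and Talwar [17] obtain a stronger dependence on the accuracy when queries arrive in batches. We follow the same plan of identifying and then disabling sample points. Our use of Dirichlet priors is a variant of the Beta-prior fingerprinting argument in [23].

In those attacks the analyst knows the distribution. GD is a public deterministic rule and has no such knowledge. Analysts without knowledge of the distribution were studied by Elder [9], and under cryptographic assumptions by Nissim, Stemmer and Tsfadia [19]. In our construction the tracing is built into the distribution itself. It uses rounding to a randomly shifted grid, a device familiar from replicable learning [13].

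We will use the following standard facts. Let $p$ be a probability vector on $[Q]$ with law $\mathrm{Dir}(a/Q,\dots,a/Q)$. Given $n$ independent draws from $p$, of which $n_q$ equal $q$, the posterior mean of $p(q)$ is $(a/Q+n_q)/(a+n)$. Also,
$$\mathbb E\|p\|_\infty\ \ge\ \mathbb E\|p\|_2^2=\frac{1+a/Q}{1+a}.\tag{2}$$
For $Q=2$, the difference $\nu$ of the two probabilities has $\mathbb E\nu^2=1/(1+a)$ and $\mathbb E\nu^4=3/((1+a)(3+a))$. Hölder's inequality then gives
$$\mathbb E|\nu|\ \ge\ \frac{(\mathbb E\nu^2)^{3/2}}{(\mathbb E\nu^4)^{1/2}}\ \ge\ \frac1{\sqrt{3(1+a)}}.\tag{3}$$

### 2.2 Stochastic Convex Optimization

Throughout, a *loss* $f(w,x)$ is convex, $1$-Lipschitz and continuously differentiable in $w$, which ranges over a finite-dimensional Euclidean space. We write $F^\star=\min_{\|w\|\le1}F(w)$.

Suppose that $\|u_1\|\le 1$ and $u_{t+1}=\Pi(u_t-\eta g_t)$, with $\|g_t-\nabla F(u_t)\|\le\epsilon\le1$. The usual regret bound for projected gradient steps [12] gives, for every $j$ and every $u$ in the unit ball,
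$$\sum_{t=1}^j\big(F(u_t)-F(u)\big)\le\frac{\|u_1-u\|^2}{2\eta}+2j(\eta+\epsilon).\tag{4}$$
We also use that averaged projected SGD on $O(\log(1/\delta)/\epsilon^2)$ examples returns $\hat w$ with $F(\hat w)\le F^\star+\epsilon$, with probability at least $1-\delta$ [18].

GD with *empirical* gradients can overfit [1, 21, 16, 4]. Several of these constructions record information about the sample in the iterate. They do not restrict other ways of estimating the gradient. Simulations of computations by gradient steps appear in [5, 26] and in the GD wrapper of [15], from which we take the idea of giving each state of the analyst its own coordinate.

A weak relative of our hiding problem is the difficulty of finding a stationary point from samples. This question was raised by Foster et al. [10]. Areces, Duchi and Sommers [2] prove a lower bound for it using the masked nonsmooth losses of [20]. We need to hide every tie between the pieces of a polyhedral function, and not only its minimizer. Perturbing a maximum by small smooth bumps and restoring convexity with a regularizer also appears in Tian and Royset [25].

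## 3 Problem setup

An *oracle* is any randomized procedure that knows $f,\eta,\epsilon,T$, receives a sample $S\sim D^m$, and produces the answers $g_1,\dots,g_T$ in (1). We place no limit on its computation or on its access to $f$.

**Definition 3.1.** The answer $g_t$ is *accurate* if $\|g_t-\nabla F(w_t)\|\le\epsilon$, and *false* otherwise. With a run of GD we associate the three quantities
$$N=\#\{t\le T: g_t\text{ is false}\},\qquad \Delta=\frac1T\sum_{t=1}^T\big(F(w_t)-F^\star\big),\qquad B=\max_{t\le T}\|g_t\|.$$

In the terminology of [15], an oracle is $(\epsilon,\gamma,\delta)$-accurate against GD if $N\le\gamma T$ with probability at least $1-\delta$. The quantity $\Delta$ measures progress. It bounds the excess risk of the averaged iterate, and it is the quantity that (4) controls when $N=0$. We always have $\Delta\le2$.

In our lower bounds the distribution $D$ is drawn from a prior. A *learner* is any randomized function of the sample. Learners and oracles may know the prior, and all probabilities include the draw of $D$.

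## 4 Main Results

Our main result is the following lower bound. It is proved in Section 6.3.

**Theorem 4.1.** *There is a universal constant $c>0$ such that the following holds. Let $\eta\in(0,1]$, $\delta\in(0,1)$, $T\ge1$ and $1/\epsilon^2\le m\le c/\epsilon^4$. In sufficiently large dimension there are a loss $f$ and a prior over distributions such that, for every oracle with $m$ examples, with probability at least $1-\delta$,*
$$N+1\ \ge\ \frac{c\,T}{m\epsilon^2+\min\{B,\ \Delta/\eta\}}.$$

The matching upper bound is proved in Section 7.

**Theorem 4.2.** *There is a universal constant $C$ such that the following holds. Let $\epsilon,\eta\in(0,1]$, $\delta\in(0,1/2)$, $T\ge1$ and $m\ge C\log(1/\delta)/\epsilon^2$. There is an oracle such that, for every loss and every distribution, with probability at least $1-\delta$,*
$$N\le\frac{C\,T}{m\epsilon^2}\qquad\text{and}\qquad\Delta\le C\Big(\epsilon+\eta+\frac1{\eta T}\Big).$$

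Together they determine the sample complexity in the regime considered in [15].

**Corollary 4.3.** *Fix $\delta\in(0,1/2)$. Let $\epsilon>0$ and $\gamma\ge0$ be sufficiently small, and let $\eta=\epsilon$ and $T=\lceil1/\epsilon^2\rceil$. The number of examples needed to guarantee $N\le\gamma T$ and $\Delta\le3C\epsilon$ with probability $1-\delta$, for all losses and distributions, is*
$$\Theta\Big(\frac1{\epsilon^2}\min\Big\{\frac1\gamma,\frac1{\epsilon^2}\Big\}\Big).$$
*The lower bound remains valid if the condition on $\Delta$ is replaced by $B=O(1)$. If $\gamma<c\epsilon/8$, the condition on $\Delta$ can be dropped altogether.*

*Proof.* Put $\tau=\min\{T,1/\gamma\}$. With $m$ a large multiple of $\tau/\epsilon^2$, Theorem 4.2 gives $N<T/\tau$, and hence $N\le\gamma T$.

Conversely, suppose that $m=\lfloor c\tau/(4\epsilon^2)\rfloor$ examples suffice. This $m$ is in the range of Theorem 4.1, which we apply with failure probability $1/2$. With positive probability, its conclusion holds together with the oracle's guarantee. Since $N+1\le2T/\tau$, we then get $\min\{B,\Delta/\eta\}\ge c\tau/4$. For large $\tau$ this contradicts each of $\Delta\le3C\epsilon$ and $B=O(1)$. For $\tau>8/(c\epsilon)$ it contradicts $\Delta\le2$. ∎

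The dimension in Theorem 4.1 is finite but very large, and we have not tried to optimize it. Two related questions remain open. The oracle of Theorem 4.2 uses false answers of large norm, so we do not know whether the lower bound is tight under the constraint $B=O(1)$. For $m\ll1/(\eta\epsilon^2)$, we also do not know whether an oracle can make fewer mistakes by using very long answers and giving up on progress.

## 5 Lower bounds for a guessing game

This section contains the statistical part of the argument, and it does not involve convexity. We prove one lemma, which will be used twice with very different parameters.

### 5.1 Setup

The game has $K$ rounds, an alphabet $[Q]$, a coin range $[R]$ and lengths $d_1,\dots,d_K$. In round $k$ the player makes a *guess* $y^k=(y^k_1,\dots,y^k_{d_k})$, which is a list of subsets of $[Q]$. After the guess, an independent uniform coin $o_k\in[R]$ is tossed and revealed. The *history* before round $k$ is
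$$h_k=(y^1,o_1,\dots,y^{k-1},o_{k-1}).$$
Let $H_k$ be the finite set of all such histories. We say that they have *level* $k$.

An example $x$ is a table that contains a word $x(h)\in[Q]^{d_k}$ for every $k\le K$ and every $h\in H_k$. Before the game starts, the player receives $m$ complete tables drawn independently from $D$.

For $h\in H_k$ and a guess $y$, define the score of $x$ and the advantage of $y$ by
$$\mathrm{sc}(h,y,x)=\frac1{d_k}\sum_{j=1}^{d_k}\Big(\mathbf 1[x(h)_j\in y_j]-\frac{|y_j|}Q\Big),\qquad \mathrm{adv}(h,y)=\mathbb E_{x\sim D}\,\mathrm{sc}(h,y,x).$$
We write $D_{h,j}$ for the law of $x(h)_j$ under $D$, viewed as a vector in $\mathbb R^Q$.

**Lemma 5.1.** *Let $m,K\ge1$, $Q\ge2$, $a>0$ and $\xi\in(0,1)$, and let $p\sim\mathrm{Dir}(a/Q,\dots,a/Q)$. There are $R,d_1,\dots,d_K$ and a prior over $D$ with the following properties.*

*(a) With probability at least $1-\xi$, for all $k$ and all $h\in H_k$,*
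$$\frac1{d_k}\sum_j\|D_{h,j}\|_2^2\le\mathbb E\|p\|_2^2+\xi.$$

*(b) For every player, with probability at least $1-\xi$, both of the following hold:*
$$\frac1{d_k}\sum_j\|D_{h_k,j}\|_\infty\ge\mathbb E\|p\|_\infty-\xi\quad\text{for all }k,\qquad\quad\sum_{k=1}^K\mathrm{adv}(h_k,y^k)\le\frac{\sqrt{3QmK}}a+\xi.$$

Thus a good guess exists in every round, but the player's total advantage grows only as $\sqrt K$.

The first application is a search problem on a tree, with no coins. Given dimensions $n_1,\dots,n_K$, let $\Sigma_k=\{\pm n_k^{-1/2}\}^{n_k}$, which is a set of unit vectors. Suppose that each example $x$ specifies a vector $x_s\in\Sigma_k$ for every $k\le K$ and every sequence $s\in\Sigma_1\times\dots\times\Sigma_{k-1}$. Put $\mu_s=\mathbb E_{x\sim D}x_s$. The *regret* of a full sequence is
$$\mathrm{Reg}(\sigma_1,\dots,\sigma_K)=\sum_{k=1}^K\ \max_{\sigma\in\Sigma_k}\big\langle\sigma-\sigma_k,\ \mu_{(\sigma_1,\dots,\sigma_{k-1})}\big\rangle.$$

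**Lemma 5.2.** *Let $\alpha,\xi\in(0,1)$ and $K\ge2400\,m\alpha^2$. There are dimensions $n_k$, a finite example space as above, and a prior over $D$ with the following properties.*

*(a) With probability at least $1-\xi$, $\|\mu_s\|\le2\alpha$ for all $s$.*

*(b) Every learner with $m$ examples outputs a sequence of regret less than $K\alpha/8$ with probability at most $\xi$.*

### 5.2 Overview

We give each example a *label* at each history. The label lists the example's own rounded scores on the earlier guesses. Examples with different labels draw their next words from independent distributions.

Along an actual play, scores concentrate, so almost the whole population has one common label. A guess with positive advantage must, however, give some sample points unusually high scores. These points receive a different label, and their later words say nothing about the population's words. Each sample point can be lost in this way only once.

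### 5.3 Proof of Lemma 5.1

Fix $0<\zeta\le\xi/2$ such that $K\zeta(1+(m+1)/a)\le\xi$. For $o\in[R]$ let $\mathrm{rd}_o(\tau)=\lfloor\tau/\zeta+o/R\rfloor$. Two numbers at distance at least $\zeta$ are always rounded differently, and
$$\Pr_o[\mathrm{rd}_o(\tau)\ne\mathrm{rd}_o(\tau')]\le|\tau-\tau'|/\zeta+1/R.\tag{5}$$

**The prior.** Let $h=(y^1,o_1,\dots,y^{k-1},o_{k-1})$ have prefixes $h_l\in H_l$. The label of $x$ at $h$ is
$$\lambda(x,h)=\big(\mathrm{rd}_{o_l}(\mathrm{sc}(h_l,y^l,x))\big)_{l<k}.$$
It depends only on words of $x$ at levels below $k$. It belongs to the finite set $\Lambda_k$ of all $(k-1)$-tuples of roundings of numbers in $[-1,1]$.

For every $k$, $h\in H_k$, $\lambda\in\Lambda_k$ and $j\le d_k$, draw an independent copy $P_{h,\lambda,j}$ of $p$. Given this array $P$, the distribution $D$ generates a table level by level. Conditionally on the lower levels, the symbols at level $k$ are independent, with
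$$x(h)_j\sim P_{h,\lambda(x,h),j}.$$
In particular,
$$D_{h,j}=\sum_{\lambda}D\{x:\lambda(x,h)=\lambda\}\;P_{h,\lambda,j}.\tag{6}$$

We will choose $R$, and then $d_1,\dots,d_K$ in this order, so large that each of the four events below fails with probability at most $\xi/4$. Note that $|H_k|$ and $|\Lambda_k|$ do not depend on $d_k$. None of the choices will depend on the player.

**Two uniform events.** Let $\mathcal E_1$ be the event that, for all $k$, $h$ and $\lambda$, the averages over $j$ of $\|P_{h,\lambda,j}\|_2^2$ and of $\|P_{h,\lambda,j}\|_\infty$ are within $\zeta$ of their expectations. For large $d_k$, Hoeffding's inequality and a union bound give the required probability. On $\mathcal E_1$, part (a) follows from (6) by convexity.

For a sample point $x_i$ and $h\in H_k$, define the residual
$$r_{i,h}=d_k^{-1/2}\big(e_{x_i(h)_j}-P_{h,\lambda(x_i,h),j}\big)_{j\le d_k}\in\mathbb R^{d_k\times Q},$$
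where $e_q$ is a standard basis vector of $\mathbb R^Q$. We have $\|r_{i,h}\|^2\le2$.

Let $\mathcal E_2$ be the event that $|\langle r_{i,h},r_{i',h}\rangle|\le1/m$ for all $h$ and all $i\ne i'$. Given $P$ and the lower levels of the sample, such an inner product is an average of $d_k$ independent centered variables bounded by $2$. So Hoeffding's inequality and a union bound apply again. On $\mathcal E_2$, the Gram matrix of $r_{1,h},\dots,r_{m,h}$ has operator norm at most $3$ for every $h$.

**The common label.** Fix a player. Along the play, define $\lambda_1^*$ to be the empty label, and recursively
$$p_{k,j}=P_{h_k,\lambda_k^*,j},\qquad\tau_k=\frac1{d_k}\sum_j\Big(p_{k,j}(y^k_j)-\frac{|y^k_j|}Q\Big),\qquad\lambda^*_{k+1}=\big(\lambda_k^*,\mathrm{rd}_{o_k}(\tau_k)\big).$$

Draw a fresh example $x\sim D$. Condition on $P$, the sample, the player's randomness, the coins $o_1,\dots,o_{k-1}$ and the levels of $x$ below $k$. If $\lambda(x,h_k)=\lambda^*_k$, then $\mathrm{sc}(h_k,y^k,x)$ has mean $\tau_k$ and variance at most $1/d_k$. The coin $o_k$ is independent of both numbers. By (5), the probability that the label of $x$ ever differs from the common label is therefore at most
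$$\sum_k\Big(\frac1{\zeta\sqrt{d_k}}+\frac1R\Big).$$
We make this at most $\zeta\xi/4$. Markov's inequality then gives the required probability for the event
$$\mathcal E_3:\qquad D\{x:\lambda(x,h_k)=\lambda^*_k\text{ for all }k\le K\}\ge1-\zeta.$$

On $\mathcal E_3$, equation (6) shows that $D_{h_k,j}$ is within total variation distance $\zeta$ of $p_{k,j}$. Together with $\mathcal E_1$, this proves the first inequality in (b). It also gives
$$\mathrm{adv}(h_k,y^k)\le\tau_k+\zeta.\tag{7}$$

**The fingerprinting identity.** Let $I_k=\{i:\lambda(x_i,h_k)=\lambda_k^*\}$, and for $i\in I_k$ let $\Gamma_{k,i}=\mathrm{sc}(h_k,y^k,x_i)-\tau_k$.

Labels are functions of the tables alone. Hence the likelihood of the sample factorizes as
$$\prod_{h,\lambda,j}\ \ \prod_{i:\ \lambda(x_i,h)=\lambda}P_{h,\lambda,j}\big(x_i(h)_j\big).$$
Given the entire sample, the vectors $P_{h,\lambda,j}$ are therefore independent, each with its usual Dirichlet posterior.

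Now condition on the sample, the player's randomness, the coins, and the entries of $P$ at levels below $k$. This fixes $h_k$, $y^k$, $\lambda_k^*$ and $I_k$, and it does not change the posterior at level $k$. So $\tau_k$ has conditional variance at most $1/d_k$ and conditional mean
$$\bar\tau_k=\frac1{a+|I_k|}\sum_{i\in I_k}\mathrm{sc}(h_k,y^k,x_i).$$
Since
$$(a+|I_k|)(\tau_k-\bar\tau_k)=a\tau_k-\sum_{i\in I_k}\Gamma_{k,i},$$
the right-hand side has second moment at most $(a+m)^2/d_k$. For large $d_k$, Chebyshev's inequality gives the required probability for the event
$$\mathcal E_4:\qquad a\tau_k\le\zeta+\sum_{i\in I_k}\Gamma_{k,i}\quad\text{for all }k.$$

**Counting lost sample points.** Assume that all four events hold. For $i\in I_k$ we have $\Gamma_{k,i}=\langle Y,r_{i,h_k}\rangle$, where $Y=d_k^{-1/2}(\mathbf 1_{y_j^k})_j$ satisfies $\|Y\|^2\le Q$. By $\mathcal E_2$,
$$\sum_{i\in I_k}\Gamma_{k,i}^2\le3Q.$$

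Let $m_k$ be the number of $i\in I_k$ with $|\Gamma_{k,i}|\ge\zeta$. The score of such a point is rounded differently from $\tau_k$, so the point belongs to no later set $I_l$. Thus $\sum_km_k\le m$. By $\mathcal E_4$ and Cauchy–Schwarz,
$$a\tau_k\le(m+1)\zeta+\sqrt{3Qm_k}.$$
Sum over $k$, and use (7) and $\sum_k\sqrt{m_k}\le\sqrt{mK}$. By the choice of $\zeta$, this is the second inequality in (b). ∎

### 5.4 Proof of Lemma 5.2

Apply Lemma 5.1 with the alphabet $\{\pm1\}$, with $a=1/\alpha^2$, and with error parameter $\xi'=\min\{\xi/2,\alpha^2/100\}$. Put $n_k=R^{k-1}d_k$, and index the coordinates of $\mathbb R^{n_k}$ by pairs $(o,j)\in[R]^{k-1}\times[d_k]$.

A vector $\sigma_k\in\Sigma_k$ is then a rule for round $k$: after seeing coins $o$, guess the singletons $y^k_j=\{\operatorname{sign}\sigma_k(o,j)\}$. A sequence $s=(\sigma_1,\dots,\sigma_{k-1})$ and coins $o\in[R]^{k-1}$ thus determine a history $h(s,o)\in H_k$. Define
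$$x_s(o,j)=n_k^{-1/2}\,x(h(s,o))_j.$$

Let $\nu_{h,j}=\mathbb E_{x\sim D}\,x(h)_j$, so that $\|D_{h,j}\|_2^2=(1+\nu_{h,j}^2)/2$ and $\|D_{h,j}\|_\infty=(1+|\nu_{h,j}|)/2$. Now $\|\mu_s\|^2$ is the average of $\nu^2_{h(s,o),j}$ over $(o,j)$. Hence Lemma 5.1(a) gives $\|\mu_s\|^2\le1/(1+a)+2\xi'\le4\alpha^2$. This proves (a).

For (b), use the learner's output as a strategy in the game, and identify each singleton guess with its sign. The regret of the output is the average, over the coins, of the nonnegative quantity
$$Z=\sum_k\frac1{d_k}\sum_j\big(|\nu_{h_k,j}|-y_j^k\,\nu_{h_k,j}\big)=\sum_k\Big(\frac1{d_k}\sum_j|\nu_{h_k,j}|-2\,\mathrm{adv}(h_k,y^k)\Big).$$
By Lemma 5.1(b) and (3), with probability at least $1-\xi'$,
$$Z\ge K\Big(\frac\alpha{\sqrt6}-2\xi'\Big)-2\alpha^2\sqrt{6mK}-2\xi'\ \ge\ K\alpha\Big(\frac1{\sqrt6}-\frac1{10}-\frac1{25}\Big)\ \ge\ \frac{K\alpha}4.$$
By Markov's inequality, with probability at least $1-2\xi'$ over $D$ and the learner's output, this holds for at least half of the coin sequences. In that case the regret is at least $K\alpha/8$. ∎

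## 6 Gradient Descent

We now prove Theorem 4.1. Section 6.1 explains the construction, and Section 6.2 states its two components. We deduce the theorem in Section 6.3 and prove the two components in Sections 6.4 and 6.5.

### 6.1 Brief overview

Rescale so that the learning rate is $1$, and consider a function of the form
$$\tfrac12\langle z,(I-M)z\rangle+\max_v\langle b_v,z\rangle,$$
where $M$ is a small symmetric operator. If $v$ is the maximizing index at $z$, a gradient step leads to $Mz-b_v$. The quadratic term therefore erases almost all of the old iterate, including whatever the oracle has put there. The new iterate is close to $-b_v$.

We index the vectors $b_v$ by the vertices of a tree, and arrange that the maximizers at $-b_v$ are the neighbors of $v$. The operator $M$ has two parts. The first remembers the previous depth and prevents the walk from turning back. The second depends on the data and makes the walk prefer children of small regret. From any start, the walk soon reaches the root and then descends to a leaf of small regret. By Lemma 5.2, no oracle can sustain this with accurate answers.

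The remaining difficulty is ties. If we smooth the maximum in a known way, the oracle can move to a point where several pieces are active, and the walk breaks down. To prevent this, we run many copies of the walk in parallel and perturb the ties of each copy by a tiny data-dependent amount. Placing a copy at a tie then amounts to a correct guess in the game of Section 5. With enough rounds, the oracle can do so only in a negligible fraction of the copies.

### 6.2 A walk on a tree, and hidden ties

**The tree.** Take $\Sigma_1,\dots,\Sigma_K$ as in Lemma 5.2. Each sequence $s\in\Sigma_1\times\dots\times\Sigma_k$, for $0\le k\le K$, is a vertex of depth $2k$. If $k<K$, the vertex $s$ has a single child $s^+$, and the children of $s^+$ are the sequences $(s,\sigma)$ with $\sigma\in\Sigma_{k+1}$. The leaves are the full sequences. Write $|v|$ for the depth of $v$ and $\mathrm{pa}(v)$ for its parent. We set $\mathrm{pa}(\text{root})=\bot$, an extra symbol that is not a vertex.

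**The vectors.** Let $E$ be the orthogonal sum of the following spaces:

- a *clock* space with orthonormal basis $\mathbf c_{-1},\dots,\mathbf c_{2K}$;
- a space with orthonormal basis $\mathbf e_v$, indexed by the vertices and $\bot$;
- for each sequence $s$ of length $k<K$, a copy of $\mathbb R^{n_{k+1}}$, in which the copy of a vector $u$ is written $[u]_s$.

For each vertex $v$ define
$$b_v=(\mathbf c_{|v|}-\mathbf c_{|v|-1})+(\mathbf e_v-\mathbf e_{\mathrm{pa}(v)})+\begin{cases}[\sigma]_s&\text{if }v=(s,\sigma),\\0&\text{otherwise.}\end{cases}$$
Then $\|b_v\|\le\sqrt5$. We say that $v$ is *$\xi$-maximal* at $z$ if $\langle b_v,z\rangle\ge\max_{v'}\langle b_{v'},z\rangle-\xi$.

**The operator.** Let $\Pi_0$ be the orthogonal projection onto the clock space. For an example $x$ put
$$A_x=\sum_s\big(\mathbf e_s\,[x_s]_s^\top+[x_s]_s\,\mathbf e_s^\top\big),\qquad M_x=\tfrac1{200}\Pi_0-\tfrac14A_x,$$
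where the sum is over sequences of length less than $K$. The summands and $\Pi_0$ act on mutually orthogonal subspaces, so $\|M_x\|\le1/4$. Let $A$ and $M$ be the expectations of $A_x$ and $M_x$ under $D$. Then $\|A\|=\max_s\|\mu_s\|$.

**Lemma 6.1.** *Let $L=6K+1$ and $\alpha,\xi\le10^{-5}$, and assume that $\|\mu_s\|\le2\alpha$ for all $s$. Suppose that $z_1,\dots,z_{L+1}\in E$ satisfy $\|z_1\|\le20$ and*
$$z_{t+1}=Mz_t-b_{v_t}+\rho_t\qquad(1\le t\le L),$$
*where $v_t$ is $\xi$-maximal at $z_t$ and $\|\rho_t\|\le10^{-5}$. Then each $v_t$ is the unique vertex $v$ that minimizes $\langle\mathbf e_v,z_{t+1}\rangle$. Moreover, some $v_t$ is a leaf with*
$$\mathrm{Reg}(v_t)\le12\sum_{i=1}^L\|\rho_i\|+K\Big(4\xi+\frac\alpha{1000}\Big).$$

**Parallel copies.** Let $\Omega$ be a finite probability space with full support. We call its points *blocks*. Let $L^2(\Omega;E)$ be the Euclidean space of maps $z:\Omega\to E$, with inner product $\mathbb E_{\beta}\langle z(\beta),z'(\beta)\rangle$. Gradients on this space are taken with respect to this inner product.

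The next lemma says that, at every point a learner can find, a smooth risk can behave like many copies of a maximum with all ties broken.

**Lemma 6.2.** *Let $b_1,\dots,b_n$, with $n\ge 2$, be vectors of norm at most $\sqrt5$ in a Euclidean space $E$. Let $m\ge1$ and $\xi\in(0,1)$. There are a finite probability space $\Omega$, a finite example space, smooth convex $3$-Lipschitz functions $\phi_x$ on $L^2(\Omega;E)$, and a prior over $D$, with the following property.*

*Put $\Phi=\mathbb E_{x\sim D}\phi_x$. Suppose that a learner with $m$ examples outputs a point $z$ with $\|z\|\le10$. Then, with probability at least $1-\xi$, there is a map $v:\Omega\to[n]$ such that $v(\beta)$ is $\xi$-maximal at $z(\beta)$ for every $\beta$, and*
$$\|\nabla\Phi(z)-b_{v(\cdot)}\|\le\xi.$$

### 6.3 Proof of Theorem 4.1

**The loss.** Set
$$\alpha=30000\,\epsilon,\qquad K=\lceil2400\,m\alpha^2\rceil,\qquad L=6K+1,\qquad\xi=\min\Big\{\epsilon,\frac\delta{4LT}\Big\}.$$
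Then $L=O(m\epsilon^2)$. Since $\epsilon^2\le m\epsilon^4\le c$, a sufficiently small $c$ ensures
$$\alpha\le10^{-5}\qquad\text{and}\qquad42\,\epsilon\sqrt L\le10^{-5}.\tag{8}$$

Apply Lemma 5.2, construct the vectors $b_v$, and apply Lemma 6.2 to them. An example is a pair $(x,x')$ with one component from each lemma. The distribution $D$ is the product of two distributions drawn independently from the two priors. Any randomized function of the combined sample is a learner for either lemma, since such a learner can draw the other distribution and its sample by itself.

Let $M_x$ act on $L^2(\Omega;E)$ block by block, and define the norm $\|z\|_x=\langle z,(I-M_x)z\rangle^{1/2}$. Let $\mathrm{hub}(r)=r^2/2$ for $0\le r\le12$, and $\mathrm{hub}(r)=12r-72$ for $r\ge12$. Define
$$G(z;x,x')=\mathrm{hub}(\|z\|_x)+\phi_{x'}(z),\qquad f(w,(x,x'))=\frac\eta{400}\,G\Big(\frac{20w}\eta;x,x'\Big).$$
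The first term of $G$ is convex and continuously differentiable. Its gradient is $\chi(I-M_x)z$ with $\chi=\min\{1,12/\|z\|_x\}$, and this has norm at most $12\sqrt{5/4}<14$. So $G$ is $17$-Lipschitz, and $f$ is a loss.

Write $\bar G=\mathbb E_DG$ and $z_t=20w_t/\eta$. In these coordinates, GD moves from $z_t$ to $z_t-20g_t$ and then projects onto the ball of radius $20/\eta\ge20$. The answer $g_t$ is accurate exactly when $\|20g_t-\nabla\bar G(z_t)\|\le20\epsilon$.

**Accurate answers lead to the center.** Since $\|z\|_x\le1.2\|z\|$, we have $\chi\ge\min\{1,10/\|z\|\}$. Hence
$$\|z-\chi(I-M_x)z\|\le(1-\chi)\|z\|+\tfrac14\chi\|z\|\le\|z\|-\tfrac34\min\{\|z\|,10\}.$$
Average over $x$ and use $\|\nabla\Phi\|+20\epsilon\le4$. An accurate answer at time $t$ then gives
$$\|z_{t+1}\|\le6.5\quad\text{if }\|z_t\|\le10,\qquad\qquad\|z_{t+1}\|\le\|z_t\|-3.5\quad\text{otherwise.}\tag{9}$$
In the first case the projection is inactive. Call the time $t$ *central* if $\|z_t\|\le10$. At a central time $\chi=1$ for every $x$, so
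$$\nabla\bar G(z_t)=(I-M)z_t+\nabla\Phi(z_t).\tag{10}$$

**No long accurate run starts in the center.** Fix a window of $L$ consecutive times in $[T]$, and renumber them $1,\dots,L$. Let $\mathcal A$ be the event that time $1$ is central and all $L$ answers are accurate. We claim that $\Pr[\mathcal A]\le\delta/T$.

On $\mathcal A$, all the times in the window are central, by (9). For each $t\le L$, apply Lemma 6.2 to the learner that outputs $z_t$ if $t$ is central and $0$ otherwise. Let $\mathcal A'$ be the event that $\mathcal A$, these $L$ conclusions, and the conclusion of Lemma 5.2(a) all hold. Then
$$\Pr[\mathcal A']\ge\Pr[\mathcal A]-(L+1)\xi.$$
On $\mathcal A'$, equation (10) gives, for every block $\beta$,
$$z_{t+1}(\beta)=Mz_t(\beta)-b_{v_t(\beta)}+\rho_t(\beta),$$
where $v_t(\beta)$ is $\xi$-maximal at $z_t(\beta)$, and $\|\rho_t\|\le20\epsilon+\xi\le21\epsilon$ in $L^2(\Omega;E)$.

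Draw an independent random block $\beta$. On $\mathcal A'$, two applications of Markov's inequality show that, with probability at least $1/2$,
$$\|z_1(\beta)\|\le20\qquad\text{and}\qquad\sum_{t=1}^L\|\rho_t(\beta)\|^2\le L(42\epsilon)^2.$$
For such a block, every $\|\rho_t(\beta)\|$ is at most $10^{-5}$ by (8). Also $\sum_t\|\rho_t(\beta)\|\le42\epsilon L\le294K\epsilon$. By Lemma 6.1, some $v_t(\beta)$ is a leaf of regret at most
$$K(3528\epsilon+4\epsilon+30\epsilon)<3750K\epsilon=K\alpha/8.$$

Now consider the following learner. It simulates the oracle together with GD, draws $\beta$ and a uniform $t\in[L]$, and outputs a leaf $v$ that minimizes $\langle\mathbf e_v,z_{t+1}(\beta)\rangle$. By the first conclusion of Lemma 6.1, its output has regret less than $K\alpha/8$ with probability at least $\Pr[\mathcal A']/(2L)$. Lemma 5.2(b) gives $\Pr[\mathcal A']\le2L\xi$. Therefore $\Pr[\mathcal A]\le(3L+1)\xi\le\delta/T$, as claimed.

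**Counting false answers.** By a union bound, with probability at least $1-\delta$ the event $\mathcal A$ occurs for no window. Assume this from now on. Mark the $N$ times of false answers, and also mark the time $T+1$. For every central time $t$, the interval $[t,t+L-1]$ contains a marked time. In particular there are at most $(N+1)L$ central times.

To bound $T$ in terms of $B$, consider $V_t=\max\{\|z_t\|,7\}$. By (9), an accurate answer never increases $V_t$, and at a non-central time it decreases $V_t$ by at least $3$. A false answer increases $V_t$ by at most $20B$. Since $V_1=7\le V_{T+1}$, at most $7BN$ non-central times have accurate answers. Hence
$$T\le(N+1)L+N+7BN\le(N+1)(L+1+7B).\tag{11}$$

To bound $T$ in terms of $\Delta$, note that $\mathrm{hub}(r)\ge12r-72$ and $\|z\|_x\ge\sqrt{3/4}\,\|z\|$. Thus $\bar G(z)-\bar G(0)\ge7\|z\|-72$. Since $F^\star\le F(0)$, this gives
$$\|z_t\|\le11+58\,(F(w_t)-F^\star)/\eta.$$
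At least half of the times $t\le T$ satisfy $F(w_t)-F^\star\le2\Delta$. From such a time, by (9), at most $2+34\Delta/\eta$ consecutive accurate answers lead to a central time. So the interval $[t,\,t+L+1+34\Delta/\eta]$ contains a marked time. Hence
$$T/2\le(N+1)(L+2+34\Delta/\eta).\tag{12}$$

Finally, $L=O(m\epsilon^2)$ and $m\epsilon^2\ge1$. After decreasing $c$ if necessary, (11) and (12) prove the theorem. ∎

**Remark.** The restriction $m\le c/\epsilon^4$ comes from working with parallel blocks. Suppose that we allow a nondifferentiable loss and measure accuracy against the expectation of a prescribed subgradient. We can then take a single block, replace $\phi_{x'}$ by $\max_v\langle b_v,\cdot\rangle$, and prescribe the first maximizing $b_v$. Every error satisfies $\|\rho_t\|\le20\epsilon$, so the second condition in (8) is not needed. In that model the theorem holds for all sufficiently small $\epsilon$ and all $m\ge1/\epsilon^2$.

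### 6.4 Proof of Lemma 6.1

Since $\|M\|\le1/4$, induction gives $\|z_t\|\le20$ for all $t$. Put $\rho'_t=\rho_t-\frac14Az_t$. Then
$$z_{t+1}=-b_{v_t}+\tfrac1{200}\Pi_0z_t+\rho_t',\qquad\|\rho_t'\|\le1.1\cdot10^{-4},\qquad\|z_{t+1}+b_{v_t}\|\le0.11.\tag{13}$$
The $\mathbf e_v$ coordinate of $-b_{v_t}$ equals $-1$ for $v=v_t$ and is nonnegative for every other $v$. With (13), this proves the first claim.

**The walk follows edges.** If $v$ and $v'$ are adjacent, then $\langle b_{v'},b_v\rangle=-2$. If they are not adjacent, this inner product is

- $-1$ when their depths differ by one;
- $0$ when their depths differ by more than one;
- at least $1$ when their depths are equal.

By (13), $\langle b_{v'},z_{t+1}\rangle$ is within $1/4$ of $-\langle b_{v'},b_{v_t}\rangle$. It is therefore at least $7/4$ for the neighbors of $v_t$, and at most $5/4$ for all other vertices. So $v_{t+1}$ is a neighbor of $v_t$.

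**The walk turns only at the root and at leaves.** Let $2\le t<L$, and suppose that $v_t$ is neither the root nor a leaf. Let $v'$ be any neighbor of $v_t$ at depth $|v_{t-1}|$, and let $v''$ be a neighbor at the other adjacent depth.

The vector $u=\Pi_0(b_{v''}-b_{v'})$ has norm $2$ and satisfies $\langle u,-b_{v_{t-1}}\rangle=2$. By (13), $\langle u,z_t\rangle\ge1.78$. Since $b_{v''}-b_{v'}$ is orthogonal to $b_{v_t}$, another use of (13) gives
$$\langle b_{v''}-b_{v'},z_{t+1}\rangle\ge\frac{1.78}{200}-2\sqrt5\cdot1.1\cdot10^{-4}>\xi.$$
So $v'$ is not $\xi$-maximal at $z_{t+1}$, and the depth keeps changing in the same direction.

The tree has depth $2K$. It follows that the walk is at the root at some time $t_0\le4K+1$. It then descends to a leaf $(\sigma_1,\dots,\sigma_K)$, which it reaches at time $t_0+2K\le L$.

**The descent has small regret.** Fix $k\le K$ and let $s=(\sigma_1,\dots,\sigma_{k-1})$. For $t=t_0+2(k-1)$ we have $v_t=s$, $v_{t+1}=s^+$ and $v_{t+2}=(s,\sigma_k)$. For $\sigma\in\Sigma_k$ put
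$$u_\sigma=\mathbf e_{(s,\sigma)}+[\sigma]_s.$$
The difference $b_{(s,\sigma)}-u_\sigma$ does not depend on $\sigma$. Hence $\sigma_k$ maximizes $\langle u_\sigma,z_{t+2}\rangle$ up to $\xi$.

Since $A\Pi_0=0$, equation (13) gives $Az_{t+1}=-Ab_s+A\rho'_t$. Therefore
$$z_{t+2}=\tfrac1{200}\Pi_0z_{t+1}-b_{s^+}+\tfrac14Ab_s+\big(\rho_{t+1}-\tfrac14A\rho'_t\big).$$
The vector $u_\sigma$ has norm $\sqrt2$ and is orthogonal to the first two terms. If $s$ is the root, then $Ab_s=[\mu_s]_s$. If $s=(s',\sigma')$, then $Ab_s=[\mu_s]_s+\langle\sigma',\mu_{s'}\rangle\mathbf e_{s'}$. In both cases $\langle u_\sigma,Ab_s\rangle=\langle\sigma,\mu_s\rangle$. Thus, for every $\sigma$,
$$\big|\langle u_\sigma,z_{t+2}\rangle-\tfrac14\langle\sigma,\mu_s\rangle\big|\le\sqrt2\,\big(\|\rho_{t+1}\|+0.55\cdot10^{-4}\alpha\big).$$
It follows that
$$\max_\sigma\langle\sigma-\sigma_k,\mu_s\rangle\le4\xi+12\|\rho_{t+1}\|+\alpha/1000.$$
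Summing over $k$ proves the lemma. ∎

### 6.5 Proof of Lemma 6.2

#### 6.5.1 The Construction

The game parameters in this proof are separate from those used for the tree. Choose $0<\zeta\le\xi/4$ such that $\sqrt{180\zeta}+2\zeta\le\xi^2$. Apply Lemma 5.1 with
$$Q=\lceil n^2/\zeta\rceil,\qquad a=\zeta,\qquad K=\lceil3Qm/\zeta^4\rceil$$
and error parameter $\zeta$. By (2), for every player, with probability at least $1-\zeta$,
$$\frac1{d_k}\sum_j\|D_{h_k,j}\|_\infty\ge1-2\zeta\quad\text{for all }k,\qquad\qquad\frac1K\sum_k\mathrm{adv}(h_k,y^k)\le2\zeta.\tag{14}$$

**Defining the blocks.** Let $J_k=\lceil Kd_kQ/\zeta\rceil$. An *address* of level $k$ is a sequence
$$\kappa=(i_1,o_1,\dots,i_{k-1},o_{k-1}),\qquad i_l\in[J_l],\quad o_l\in[R].$$
A block is a triple $\beta=(k,\kappa,j)$, where $\kappa$ has level $k$ and $j\le d_k$. The measure on $\Omega$ first chooses $k\in[K]$ uniformly, and then chooses $\kappa$ and $j$ uniformly.

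**Turning a point into guesses.** We will choose positive scales $r_1,\dots,r_K$ in order. For $u\in E$ and $q\in[Q]$ define
$$\ell^k_v(u,q)=\langle b_v,u\rangle+r_k\,v\,q,\qquad\mathrm{gap}_k(u,q)=\frac1{r_k}\min_{v\ne v'}\big|\ell_v^k(u,q)-\ell_{v'}^k(u,q)\big|.$$
For a fixed pair $v\ne v'$, the values of $(\ell^k_v-\ell^k_{v'})/r_k$ at distinct symbols $q$ differ by at least $1$. So, for every $u$, at most $n^2$ symbols have gap less than $1/2$.

Choose disjoint open intervals $U_{k,1},\dots,U_{k,J_k}\subset(1/4,1/2)$, with midpoints $\theta_{k,i}$. A point $z\in L^2(\Omega;E)$, an address $\kappa$ of level $k$ and an index $i\in[J_k]$ define the guess
$$y(z,\kappa,i)_j=\{q:\ \mathrm{gap}_k(z(k,\kappa,j),q)<\theta_{k,i}\}.$$
Each of these sets has at most $n^2\le\zeta Q$ elements.

Say that $(\kappa,i)$ is *clear* at $z$ if none of the $d_kQ$ gaps in this definition lies in $U_{k,i}$. For fixed $z$ and $\kappa$, a uniform $i$ is clear with probability at least $1-\zeta/K$.

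Let $\kappa$ be an address of level $k$, with prefixes $\kappa_l$ of level $l$. Define $h(z,\kappa)\in H_k$ by replacing each $i_l$ in $\kappa$ with the guess $y(z,\kappa_l,i_l)$. For $h\in H_k$ put
$$C_{\kappa,h}=\big\{z:\ \|z\|\le10,\ \ h(z,\kappa)=h,\ \ (\kappa_l,i_l)\text{ is clear at }z\text{ for all }l<k\big\}.$$
These sets depend only on the scales $r_1,\dots,r_{k-1}$. For fixed $\kappa$ they are disjoint. They are also compact, because the last two conditions confine each relevant gap, which is continuous in $z$, to a closed half-line.

**Defining $\phi_x$.** For every block $\beta=(k,\kappa,j)$ and every table $x$, we can therefore choose a smooth compactly supported function $\pi_{\beta,x}$ on $L^2(\Omega;E)$ such that
$$\pi_{\beta,x}(z)=x(h)_j\qquad\text{for all }h\in H_k\text{ and }z\in C_{\kappa,h}.\tag{15}$$
We make these choices before choosing $r_k$.

Let $\psi(z)=\zeta\sqrt{1+\|z\|^2}$. This function is $\zeta$-Lipschitz, and its Hessian is uniformly positive definite on every compact set. There are finitely many blocks and tables. So we can choose $r_k\le\zeta/(nQ)$ small enough that, for all $v\in[n]$, all $x$ and all blocks $\beta$ of level $k$,

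- $r_kv\,\pi_{\beta,x}$ is $\zeta$-Lipschitz, and
- $\psi+r_kv\,\pi_{\beta,x}$ is convex.

Finally, put $\varsigma_k=r_k/(4\log(n/\zeta))$ and
$$\phi_x(z)=\mathbb E_{\beta=(k,\kappa,j)}\ \varsigma_k\log\sum_{v=1}^n\exp\left(\frac{\langle b_v,z(\beta)\rangle+r_kv\,\pi_{\beta,x}(z)+\psi(z)}{\varsigma_k}\right).$$
The log-sum-exp function is convex and nondecreasing in each argument, and each argument is convex in $z$. So $\phi_x$ is smooth and convex.

Let $\omega_v(\beta,x)$, for $v\in[n]$, be the softmax weights in this expression at the point $z$. The chain rule gives
$$\Big\|\nabla\phi_x(z)-\sum_v\omega_v(\cdot,x)\,b_v\Big\|\le2\zeta.\tag{16}$$
In particular $\phi_x$ is Lipschitz with constant $\sqrt5+2\zeta\le3$.

#### 6.5.2 Continuing with the proof

Let $z$ be the learner's output. For a block $\beta=(k,\kappa,j)$, let $q(\beta)$ be a most likely symbol under $D_{h(z,\kappa),j}$, and let $v(\beta)$ maximize $\ell_v^k(z(\beta),q(\beta))$. Since $0\le r_kvq\le\zeta$ for all $v$ and $q$, the index $v(\beta)$ is $\xi$-maximal at $z(\beta)$.

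We turn the learner into a player. In round $k$, let $\kappa_k=(i_1,o_1,\dots,i_{k-1},o_{k-1})$ consist of the player's earlier indices and the revealed coins. The player draws a uniform $i_k\in[J_k]$ and guesses $y^k=y(z,\kappa_k,i_k)$. Then $h_k=h(z,\kappa_k)$.

After the game, draw a uniform $k\in[K]$, a uniform $j\in[d_k]$, and a fresh $x\sim D$. Given $D$ and $z$, the block $\beta=(k,\kappa_k,j)$ is distributed according to $\Omega$ and is independent of $x$. Consider three bad events.

1. Some $(\kappa_l,i_l)$ is not clear at $z$. This has probability at most $\zeta$.
2. $x(h_k)_j\ne q(\beta)$. By the first part of (14), including its failure probability, this has probability at most $3\zeta$.
3. $x(h_k)_j\in y_j^k$. By the second part of (14), including its failure probability, and by $|y_j^k|\le\zeta Q$, this has probability at most $4\zeta$.

Suppose that none of them occurs. Then $z\in C_{\kappa_k,h_k}$, so (15) gives $\pi_{\beta,x}(z)=q(\beta)$. Moreover $q(\beta)\notin y_j^k$, so $\mathrm{gap}_k(z(\beta),q(\beta))\ge1/4$. In the log-sum-exp for $\beta$, the numerator indexed by $v(\beta)$ therefore exceeds every other numerator by at least $r_k/4$. By the choice of $\varsigma_k$, we get $\omega_{v(\beta)}(\beta,x)\ge1-\zeta$. Altogether,
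$$\mathbb E\big[1-\omega_{v(\beta)}(\beta,x)\big]\le9\zeta.$$

Any two of the vectors $b_v$ are at distance at most $\sqrt{20}$, so
$$\Big\|\sum_v\omega_v(\beta,x)b_v-b_{v(\beta)}\Big\|^2\le20\,\big(1-\omega_{v(\beta)}(\beta,x)\big).$$
By (16) and Jensen's inequality,
$$\mathbb E\,\|\nabla\Phi(z)-b_{v(\cdot)}\|\le\sqrt{180\zeta}+2\zeta\le\xi^2.$$
Markov's inequality completes the proof. ∎

## 7 Proof of Theorem 4.2

The oracle computes one accurate stretch of GD from a nearly optimal point and replays it. Each replay costs one false answer.

**An accurate stretch.** We first show that $O((\ell+\log(1/\delta))/\epsilon^2)$ fresh examples suffice for $\ell$ accurate steps from a given point $u_1$, with probability at least $1-2\delta/3$. Plain sample splitting would lose a factor of $\log\ell$. We avoid this loss with a holdout set and the description-length argument of [7] (see also [6, 14]).

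Take $n=\lceil C_1(\ell+\log(1/\delta))\rceil$ batches of $\lceil36/\epsilon^2\rceil$ examples each, and a holdout set of $\lceil C_1n/\epsilon^2\rceil$ examples, where $C_1$ is a large constant. Go through the batches in order. Each batch proposes its mean gradient at the current point. Accept the proposal, and take the GD step, if it is within $2\epsilon/3$ of the mean gradient of the holdout set. Otherwise stay at the current point.

Given $u_1$ and the batches, each point examined is determined by the earlier accept/reject decisions. So there are fewer than $2^n$ possible points, and they do not depend on the holdout set. At a fixed point, the mean of $n'$ gradients has error at most $1/\sqrt{n'}+r$ with probability at least $1-e^{-n'r^2/2}$, by McDiarmid's inequality. By a union bound, with probability at least $1-\delta/3$ the holdout mean has error at most $\epsilon/3$ at all possible points. In that case every accepted proposal is accurate, and every proposal with error at most $\epsilon/3$ is accepted.

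Each batch is independent of the point at which it is used. Given the past, its mean has expected squared error at most $\epsilon^2/36$, so its error is at most $\epsilon/3$ with probability at least $3/4$. By a Chernoff bound, with probability at least $1-\delta/3$ this happens for at least $\ell$ batches. We obtain points $u_1,\dots,u_\ell$ and accurate answers $\hat g_1,\dots,\hat g_\ell$, with $u_{i+1}=\Pi(u_i-\eta\hat g_i)$.

**The oracle.** Let $\ell=\lfloor m\epsilon^2/C_2\rfloor$. For suitable constants $C_2$ and $C$, we have $\ell\ge1$, half of the sample suffices for the stretch above, and the other half suffices to find $\hat w$ with $F(\hat w)\le F^\star+\epsilon$, with probability at least $1-\delta/3$.

If $T\le\ell$, use an accurate stretch from $u_1=0$. Then $N=0$, and (4) gives the bound on $\Delta$.

If $T>\ell$, compute an accurate stretch from $u_1=\hat w$. The first answer is $-\hat w/\eta$, which moves GD to $u_1$. After that, the oracle cycles through the answers
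$$\hat g_1,\ \dots,\ \hat g_{\ell-1},\ (u_\ell-u_1)/\eta,$$
and GD cycles through $u_1,\dots,u_\ell$. Only the first answer and the last answer of each cycle can be false. Hence
$$N\le1+T/\ell\le2T/\ell=O\big(T/(m\epsilon^2)\big).$$
Apply (4) with $u=u_1=\hat w$ to each complete cycle and to the final partial cycle. The first term of (4) vanishes, and we obtain
$$\Delta\le2/T+\epsilon+2(\eta+\epsilon).$$
Since $\eta\le1$, this proves the theorem. ∎

## References

[1] I. Amir, T. Koren and R. Livni. SGD generalizes better than GD (and regularization doesn't help). COLT, 2021.

[2] F. Areces, J. C. Duchi and M. Sommers. Random tilts to find stationary points in stochastic convex optimization. arXiv:2609.17798, 2026.

[3] M. Bun, J. Ullman and S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. *SIAM Journal on Computing*, 2018.

[4] T. Burla and R. Livni. All ERMs can fail in stochastic convex optimization: lower bounds in linear dimension. arXiv:2602.08350, 2026.

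[5] V. Chatziafratis, T. Roughgarden and J. R. Wang. On the computational power of online gradient descent. COLT, 2019.

[6] C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold and A. Roth. The reusable holdout: preserving validity in adaptive data analysis. *Science*, 2015.

[7] C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold and A. Roth. Generalization in adaptive data analysis and holdout reuse. NeurIPS, 2015.

[8] C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold and A. Roth. Preserving statistical validity in adaptive data analysis. STOC, 2015.

[9] S. Elder. Challenges in Bayesian adaptive data analysis. arXiv preprint, 2016.

[10] D. J. Foster, A. Sekhari, O. Shamir, N. Srebro, K. Sridharan and B. Woodworth. The complexity of making the gradient small in stochastic convex optimization. COLT, 2019.

[11] M. Hardt and J. Ullman. Preventing false discovery in interactive data analysis is hard. FOCS, 2014.

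[12] E. Hazan. Introduction to online convex optimization. *Foundations and Trends in Optimization*, 2016.

[13] R. Impagliazzo, R. Lei, T. Pitassi and J. Sorrell. Reproducibility in learning. STOC, 2022.

[14] A. Blum and M. Hardt. The Ladder: a reliable leaderboard for machine learning competitions. ICML, 2015.

[15] R. Livni. Making progress based on false discoveries. arXiv:2204.08809, 2022.

[16] R. Livni. The sample complexity of gradient descent in stochastic convex optimization. arXiv:2404.04931, 2024.

[17] X. Lyu and K. Talwar. Fingerprinting codes meet geometry: improved lower bounds for private query release and adaptive data analysis. arXiv:2412.14396, 2024.

[18] A. Nemirovski, A. Juditsky, G. Lan and A. Shapiro. Robust stochastic approximation approach to stochastic programming. *SIAM Journal on Optimization*, 2009.

[19] K. Nissim, U. Stemmer and E. Tsfadia. Adaptive data analysis in a balanced adversarial model. NeurIPS, 2023.

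[20] S. Shalev-Shwartz, O. Shamir, N. Srebro and K. Sridharan. Stochastic convex optimization. COLT, 2009.

[21] M. Schliserman, U. Sherman and T. Koren. The dimension strikes back with gradients: generalization of gradient methods in stochastic convex optimization. arXiv preprint, 2024.

[22] T. Steinke and J. Ullman. Interactive fingerprinting codes and the hardness of preventing false discovery. COLT, 2015.

[23] T. Steinke and J. Ullman. Tight lower bounds for differentially private selection. FOCS, 2017.

[24] G. Tardos. Optimal probabilistic fingerprint codes. STOC, 2003.

[25] L. Tian and J. O. Royset. Failure of uniform laws of large numbers for subdifferentials and beyond. arXiv:2511.16568, 2025.

[26] G. Welper. Universality of gradient descent neural network training. arXiv:2007.13664, 2020.
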